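\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand\Pl{\mathbb{P}l}
\newcommand\E{\mathbb{E}}
\newcommand\Z{\mathbb{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{deplemma}{Depoissonization Lemma}
\newtheorem{proposition}{Proposition}[section]

\title{Variance of Local Statistics for Plancherel Young Diagrams:\\ Bounded, Logarithmic or Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sum a fixed function of finitely many consecutive steps along the boundary of a Plancherel Young diagram with $n$ cells, and find the variance up to a bounded error. The formula holds for all $n$ and all intervals, including those that reach the edges. In the bulk the variance is bounded, logarithmic or linear, and a finite combinatorial test decides which. A nontrivial family of patterns has logarithmic variance there exactly when it or its complement is the rule of a number-conserving cellular automaton. In the linear case we prove the central limit theorem on growing intervals whose scaling limit meets the bulk, and also a local limit theorem for integer statistics satisfying a coprimality condition. In particular, the number of distinct parts obeys a Gaussian local limit theorem and has variance $\bigl(\frac{8192}{225\pi^3}-\frac{32}{3\pi^2}\bigr)\sqrt n+O(1)$.
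\end{abstract}

\section{Introduction}

The \emph{Plancherel measure} gives a Young diagram $\lambda$ with $n$ cells the weight $\Pl^{(n)}(\lambda)=(\dim\lambda)^2/n!$. We write $\E^{(n)}$ and $\Var^{(n)}$ for its expectation and variance. Put $c_x(\lambda)=1$ if $x=\lambda_i-i$ for some $i\ge1$, and $c_x(\lambda)=0$ otherwise. The ones mark the \emph{descents} of the boundary of the rotated diagram.

A \emph{local function} is a real function $f$ of $c_0,\dots,c_{\ell-1}$, for some $\ell$. For a finite set $I\subset\Z$ let
$$
f_i=f(c_i,\dots,c_{i+\ell-1}),\qquad S_I=S_I(f)=\sum_{i\in I}f_i .
$$
Thus $f=c_0$ counts descents, $f=(1-c_0)c_1$ counts corners, and $f=(1-c_0)c_h$ counts cells of hook length $h$.

Tolmachov \cite{T} proved that the number of descents in a bulk interval of length $L\to\infty$ has variance asymptotic to $\pi^{-2}\log L$. He also showed that corners behave differently: at density $1/2$, and for $L=o(n^{1/6})$, their variance is of order $L$. This leads to the question answered here. \emph{Which local functions behave like descents, which behave like corners, and is there anything in between?}

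For $\phi\in[0,\pi]$ the \emph{sine process} is the determinantal process on $\Z$ with kernel
$$
K^\phi(x,y)=\frac{\sin\phi(x-y)}{\pi(x-y)},\qquad K^\phi(x,x)=\frac\phi\pi .
$$
It describes the diagram near a point $x$ when $\phi=\phi_x=\arccos(x/2\sqrt n)$, see \cite{BOO,Jo}. We set $\phi_x=0$ for $x>2\sqrt n$, $\phi_x=\pi$ for $x<-2\sqrt n$, and $\Delta_x=\max(2\sqrt n-|x|,0)$. With $f$ we associate two functions defined by the sine process:
$$
\sigma^2(\phi)=\sum_{j\in\Z}\Cov^\phi(f_0,f_j),\qquad
\beta(\phi)=\pi\frac{d}{d\phi}\E^\phi f .
$$
The second is the derivative of the mean of $f$ with respect to the density.

\begin{theorem}\label{main}
Let $f$ be a local function. For all $n\ge1$ and all integer intervals $I=[a,b]$, with $L=|I|$,
\begin{equation}\label{var}
\Var^{(n)}S_I=\sum_{i\in I}\sigma^2(\phi_i)+\frac{\beta(\phi_a)^2\,l_a+\beta(\phi_b)^2\,l_b}{2\pi^2}+O(1),
\end{equation}
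where $l_e=\log\bigl(1+\min(L,\Delta_e)\sin\phi_e\bigr)$. The error is bounded by a constant depending only on $f$.
\end{theorem}

It remains to decide when the first term vanishes. Write $f=\sum_Xa_Xc_X$, where $c_X=\prod_{x\in X}c_x$, and for nonempty $X$ put $A_X=\sum_{t\in\Z}a_{X+t}$. We call $f$ \emph{conserving} if $A_X=0$ whenever $|X|\ge2$. Translating a monomial changes $f$ by a \emph{coboundary} $g_1-g_0$, where $g$ is a local function, and coboundaries have all $A_X=0$. Hence $f$ is conserving if and only if
\begin{equation}\label{cons}
f=\alpha+\beta c_0+g_1-g_0
\end{equation}
for some constants $\alpha,\beta$ and some local $g$.

\begin{theorem}\label{class}
Fix a local function $f$ and $\varepsilon>0$. Let $I$ be an interval of length $L$ contained in $[-(2-\varepsilon)\sqrt n,(2-\varepsilon)\sqrt n]$.
\begin{enumerate}
\item If $f$ has the form \eqref{cons}, then $\Var^{(n)}S_I=\beta^2\pi^{-2}\log L+O(1)$.
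\item If $f$ is not conserving, then $\sigma^2(\phi)>0$ for every $\phi\in(0,\pi)$, and $cL-C\le\Var^{(n)}S_I\le CL$ with $c>0$.
\end{enumerate}
The constants depend only on $f$ and $\varepsilon$.
\end{theorem}

So there are just three rates of growth in the bulk, and the rate does not depend on the position of the interval. Every single word of length at least two has linear variance. For families of words the answer is less obvious. A function $f$ with values in $\{0,1\}$ defines a cellular automaton $(c_i)\mapsto(f_i)$. The automaton is \emph{number-conserving} if it preserves the density of ones in every periodic sequence \cite{HT,BF}.

\begin{corollary}\label{ca}
Let $f$ be the indicator of a nonempty proper subset of $\{0,1\}^\ell$, and let $I$ be as in Theorem \ref{class}. If $f$ or $1-f$ defines a number-conserving automaton, then $\Var^{(n)}S_I=\pi^{-2}\log L+O(1)$. Otherwise $cL-C\le\Var^{(n)}S_I\le CL$.
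\end{corollary}

For example, each of the words $100$, $101$, $011$, $111$ has linear variance, but their total count has logarithmic variance. These four words form the traffic rule 184.

\begin{theorem}\label{clt}
Let $f$ be a local function that is not conserving. Let $I_n=[a_n,b_n]$ satisfy $b_n-a_n\to\infty$, $a_n/\sqrt n\to u\in[-\infty,2)$ and $b_n/\sqrt n\to u'\in(-2,\infty]$. Denote by $M_n$ and $V_n$ the mean and the variance of $S_{I_n}$ under $\Pl^{(n)}$. Then
$$
\frac{S_{I_n}-M_n}{\sqrt{V_n}}\xrightarrow[d]{}\mathcal N(0,1).
$$
If in addition $f$ is integer-valued and $\gcd\{A_X:|X|\ge2\}=1$, then
$$
\sup_{m\in\Z}\left|\sqrt{V_n}\;\Pl^{(n)}(S_{I_n}=m)-\frac{1}{\sqrt{2\pi}}\,e^{-(m-M_n)^2/2V_n}\right|\to0 .
$$
\end{theorem}

The coprimality condition holds for every single word of length at least two and for every hook length. Since the intervals may cover the whole diagram, we also obtain global statements.

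\begin{corollary}\label{whole}
Suppose that $f$ vanishes on both constant sequences, and let $S=\sum_{i\in\Z}f_i$. Either $S$ takes the same value on all Young diagrams, or
$$
\Var^{(n)}S=v\sqrt n+O(1),\qquad v=2\int_0^\pi\sigma^2(\phi)\sin\phi\,d\phi>0 .
$$
The number of corners of $\lambda$, that is, its number of distinct parts, satisfies both conclusions of Theorem \ref{clt} and has
$$
v=\frac{8192}{225\pi^3}-\frac{32}{3\pi^2}=0.0934\ldots
$$
\end{corollary}

The law of large numbers for local patterns is due to Bufetov \cite{Buf}, and Lazag \cite{La} extended it to Schur measures. Han and Xiong \cite{HX} found the complete asymptotic expansion of the \emph{mean} number of corners, which begins with $\frac{32}{3\pi^2}\sqrt n-\frac12$. The central limit theorem for descents is stated by Bogachev and Su \cite{BS}. For corners it is given in \cite{T} at density $1/2$, on intervals of length $n^{o(1)}$.

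The two terms of \eqref{var} are the analogues of the white noise and the free field in Boutillier's description of pattern densities in dimer models \cite{Bou}. The general central limit theorem of Poinas, Delyon and Lavancier \cite{PDL} for local functionals of determinantal processes takes linear growth of the variance as a hypothesis. For stationary processes in Euclidean space, the growth of the variance of pair statistics was recently studied by Frommer and Hanke \cite{FH} and by Bj\"orklund \cite{Bj}. The latter shows, for projection determinantal processes, that it can be proportional to the volume.

\paragraph{Plan of the proof and organization of the paper}
In Section \ref{s-poiss} we poissonize and split the variance into nonnegative terms $C_1,C_2,\dots$. In Section \ref{s-asym} we show that $C_1$ gives the logarithm and the other terms give $\sum\sigma^2(\phi_i)$. Section \ref{s-dep} returns to fixed $n$, and Section \ref{s-est} proves the kernel estimates used in Section \ref{s-asym}. Section \ref{s-pat} contains the classification, the limit theorems and the computation for corners.

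We write $A\lesssim B$ or $A=O(B)$ for $|A|\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Until Section \ref{s-pat}, constants depend only on $f$ unless we say otherwise.

\section{Poissonization}\label{s-poiss}

For real $\theta$ let $\E_\theta$ and $\Var_\theta$ refer to the measure $e^{-\theta^2}\sum_{m\ge0}\frac{\theta^{2m}}{m!}\Pl^{(m)}$. By \cite{BOO,Jo}, $\E_\theta c_X=\det K_{XX}$, where $K$ is the orthogonal projection in $\ell^2(\Z)$ with kernel
\begin{equation}\label{bessel}
K(x,y)=\sum_{t\ge1}J_{x+t}J_{y+t}=\theta\,\frac{J_xJ_{y+1}-J_{x+1}J_y}{x-y},\qquad J_x=J_x(2\theta).
\end{equation}
Here $K_{XY}$ denotes the submatrix with rows $X$ and columns $Y$. The series, together with $\partial_\theta J_x=J_{x-1}-J_{x+1}$ and $J_{-x}=(-1)^xJ_x$, gives
\begin{align}
K(x,y)-K(x+1,y+1)&=J_{x+1}J_{y+1},\label{shift}\\
\partial_\theta K(x,y)&=J_xJ_{y+1}+J_{x+1}J_y,\label{dtheta}\\
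(1-K)(x,y)&=(-1)^{x+y}K(-x-1,-y-1).\label{sym}
\end{align}

The next identities hold for the determinantal process of any real symmetric projection $K$, in particular for $K^\phi$. Let $X_1,\dots,X_p$ be finite sets, not necessarily disjoint. Then
\begin{equation}\label{overlap}
\E\,c_{X_1}\cdots c_{X_p}=\det\bigl[K(x,y)-\delta_{xy}\mathbf 1_{i>j}\bigr],
\end{equation}
where the rows are the pairs $(i,x)$ with $x\in X_i$ and the columns are the pairs $(j,y)$ with $y\in X_j$. Indeed, suppose that $z$ lies in $X_i$ and $X_j$, $i<j$, and in no set between them. Subtracting column $(i,z)$ from column $(j,z)$ leaves a single nonzero entry, a $1$ on the diagonal. So the index $(j,z)$ can be deleted. When no repetitions remain, \eqref{overlap} is the definition of the process.

Let $F=\sum a_Xc_X$ depend on finitely many coordinates. Expansion in minors defines finite symmetric matrices $F^{(k)}$, indexed by $k$-element sets, through
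\begin{equation}\label{cof}
\sum_Xa_X\det(K+E)_{XX}=\sum_{k\ge0}\ \sum_{|P|=|Q|=k}F^{(k)}(Q,P)\det E_{PQ}.
\end{equation}
Their entries are polynomials in the entries of $K$. If $F$ has degree $k$, then $F^{(k)}$ is diagonal with entries $a_X$. The following is Wick's theorem for free fermions, in determinantal form.

\begin{proposition}\label{wick}
We have $\Cov(F,G)=\sum_{k\ge1}C_k(F,G)$, where
$$
C_k(F,G)=\sum_{P,Q,P',Q'}F^{(k)}(Q,P)\,\det K_{PQ'}\;G^{(k)}(Q',P')\,\det(1-K)_{P'Q}.
$$
Moreover $C_k(F,F)\ge0$, and $C_1(F,F)=\frac12\|WK-KW\|_{HS}^2$ with $W=F^{(1)}$.
\end{proposition}

\begin{proof}
By bilinearity take $F=c_X$, $G=c_Y$, and put $D=K_{YY}$. If $D$ is invertible, \eqref{overlap} gives
$$
\E FG=\det D\cdot\det\bigl(K_{XX}+K_{XY}D^{-1}(1-K)_{YX}\bigr).
$$
Expand by \eqref{cof} and the Cauchy--Binet formula, and use Jacobi's identity $\det D\cdot\det(D^{-1})_{Q'P'}=G^{(k)}(Q',P')$. The result is polynomial in the entries, so it holds for all $D$. The term $k=0$ is $\E F\,\E G$. Finally,
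$$
C_k(F,F)=\tr F^{(k)}K^{\wedge k}F^{(k)}(1-K)^{\wedge k},
$$
and both exterior powers are projections. This gives the last two claims.
\end{proof}

Put $B_i=[i,i+\ell-1]$ and $\kappa_{ij}=\max\{|K(x,y)|+\delta_{xy}:x\in B_i,\,y\in B_j\}$. Each monomial of $C_k(f_i,f_j)$ has $k$ factors $K(x,y)$ and $k$ factors $(1-K)(y,x)$ with $x\in B_i$, $y\in B_j$. We call them \emph{cross factors}. The other factors are entries of $K_{B_iB_i}$ and $K_{B_jB_j}$. Since $\sum_yK(x,y)^2=K(x,x)\le1$,
\begin{equation}\label{kappa}
C_k(f_i,f_j)\lesssim\kappa_{ij}^{2k},\qquad\sum_j\kappa_{ij}^2\lesssim1 .
\end{equation}

Let $R(i,j)=\sum_{k\ge2}C_k(f_i,f_j)$, and write $R^\phi(j-i)$ for the same quantity in the sine process. In that process $\sum_jf_j^{(1)}$ is a banded Toeplitz matrix, so it commutes with $K^\phi$. As $K^\phi(1-K^\phi)=0$, we get $\sum_jC_1(f_0,f_j)=0$. Therefore
\begin{equation}\label{sigma}
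\sigma^2(\phi)=\sum_jR^\phi(j),\qquad R^\phi(j)\lesssim(1+|j|)^{-4},\qquad\partial_\phi R^\phi(j)\lesssim(1+|j|)^{-3}.
\end{equation}
In particular $\sigma^2$ is Lipschitz on $[0,\pi]$. It vanishes at both ends, so $\sigma^2(\phi)\lesssim\sin\phi$.

We can now state the poissonized form of Theorem \ref{main}.

\begin{proposition}\label{poissmain}
For $\theta=\sqrt n$ and all sufficiently large $n$, formula \eqref{var} holds with $\Var_\theta$ in place of $\Var^{(n)}$.
\end{proposition}

\section{Asymptotics of the poissonized variance}\label{s-asym}

\subsection{Estimates of the Bessel kernel}

Let $\theta$ be large, and define $\phi_x,\Delta_x$ with $\theta$ in place of $\sqrt n$. Put
$$
\Lambda_m=\{x\in\Z:\Delta_x\ge m\theta^{1/3}\},\qquad s_x=\sin\phi_x,\qquad r_x=(\theta s_x)^{-1/2},
$$
$$
\xi_x=2\theta s_x-x\phi_x-\pi/4 .
$$
As functions of a real variable, $\xi_x'=-\phi_x$ and $\phi_x'=-r_x^2/2$. On $\Lambda_1$ we have $\Delta_x\asymp\theta s_x^2$, $r_x^2\asymp s_x/\Delta_x$ and $s_x\Delta_x\gtrsim1$. Comparison with integrals gives
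\begin{equation}\label{sums}
\sum_{x\in\Lambda_1}\Delta_x^{-2}\lesssim1,\qquad
\sum_{x\in\Lambda_1,\ s_x\le s}r_x^2\lesssim s\quad(0<s\le1).
\end{equation}
The Kusmin--Landau inequality \cite[Theorem 2.1]{GK} says that $\sum e^{2\pi ig(y)}=O(1/\eta)$ over any interval on which $g'$ is monotone and at distance at least $\eta$ from $\Z$. Hence
\begin{equation}\label{KL}
\sum_{y\in Y}e^{2i\xi_y}\lesssim\frac1{\min_{y\in Y}s_y}\qquad\text{for every interval }Y\subset\Lambda_1 .
\end{equation}
The next three propositions are proved in Section \ref{s-est}. Related estimates appear in \cite{Buf,T}.

\begin{proposition}[the points are close]\label{close}
If $x,y\in\Lambda_1$ and $|x-y|\le\Delta_x/2$, then
$$
K(x,y)=\frac{\sin(\xi_y-\xi_x)}{\pi(x-y)}+O(\Delta_x^{-1}),
$$
where the fraction means $\phi_x/\pi$ for $x=y$. Also $\sin(\xi_y-\xi_x)\lesssim s_x|x-y|$.
\end{proposition}

\begin{proposition}[the points may be far apart]\label{far}
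For $x,y,e\in\Lambda_1$,
\begin{gather}
K(x,y)\lesssim r_xr_y\Bigl(1+\frac{\theta(s_x+s_y)}{1+|x-y|}\Bigr),\label{far1}\\
\sum_{z\in\Lambda_1,\ |z-x|\ge\Delta_x/8}K(x,z)^2\lesssim\Delta_x^{-1},\label{far2}\\
\sum_{z\le e\le z',\ z'-z\ge\Delta_e/8}K(z,z')^2\lesssim1 .\label{far3}
\end{gather}
\end{proposition}

\begin{proposition}[at and beyond the edges]\label{edge}
We have
$$
\sum_{x\ge2\theta-5\theta^{1/3}}K(x,x)+\sum_{x\le-2\theta+5\theta^{1/3}}(1-K)(x,x)\lesssim1 .
$$
\end{proposition}

\subsection{Proof of Proposition \ref{poissmain}}

\paragraph{Reduction to $I\subset\Lambda_4$.}
For every $i$,
$$
\sum_j|\Cov(f_i,f_j)|\lesssim\max_{|x-i|\le2\ell}K(x,x).
$$
For $|i-j|\ge\ell$ this follows from \eqref{kappa} and $\sum_yK(x,y)^2=K(x,x)$. For the remaining $j$, each monomial has a cross factor $K(x,y)$, and $K(x,y)^2\le K(x,x)K(y,y)$. The same bound holds with $1-K$ in place of $K$. By Proposition \ref{edge}, replacing $I$ by $I\cap\Lambda_4$ changes the variance by $O(1)$.

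It also changes the right side of \eqref{var} by $O(1)$. Indeed, $\sum_{i\notin\Lambda_4}s_i\lesssim1$, and $l_e\lesssim1$ whenever $\Delta_e\le8\theta^{1/3}$. An endpoint with $\Delta_e>8\theta^{1/3}$ does not move. If the other endpoint moves, the old and new lengths both exceed $\Delta_e/3$, so $l_e$ changes by $O(1)$. From now on $I\subset\Lambda_4$.

\paragraph{The linear term.}
We show that
\begin{equation}\label{lin}
\sum_{i,j\in I}R(i,j)=\sum_{i\in I}\sigma^2(\phi_i)+O(1).
\end{equation}
Fix $i\in I$ and write $s=s_i$, $\Delta=\Delta_i$, $d=|i-j|$. Suppose first that $d\le\Delta/4$. Between $B_i$ and $B_j$ we have $\phi_t-\phi_i\lesssim s(1+d)/\Delta$. So Proposition \ref{close} gives
$$
K(x,y)-K^{\phi_i}(x,y)\lesssim\frac{1+sd}{\Delta},\qquad x,y\in B_i\cup B_j .
$$
For either kernel, all cross factors are $O(1/(1+d))$. If $i\ge0$, the cross factors of type $K$ are also $O(s)$. If $i<0$, the same is true of those of type $1-K$. Thus the cross factors of one of the two types are $O(s/(1+sd))$.

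Each monomial of $R(i,j)$ has at least two cross factors of each type. Replacing $K$ by $K^{\phi_i}$ one factor at a time, we obtain
$$
R(i,j)-R^{\phi_i}(j-i)\lesssim\frac{1+sd}{\Delta}\cdot\frac{s}{1+sd}\cdot\frac1{(1+d)^2}\lesssim\frac{r_i^2}{(1+d)^2}.
$$
By \eqref{sums}, these errors add up to $O(1)$.

By \eqref{kappa} and \eqref{far2}, the terms $R(i,j)$ with $j\in I$ and $d>\Delta/4$ add up to $O(\Delta_i^{-2})$ for each $i$, hence to $O(1)$ in total. By \eqref{sigma}, the terms $R^{\phi_i}(j-i)$ with $i\in I$ and either $d>\Delta_i/4$ or $j\notin I$ also add up to $O(1)$. This proves \eqref{lin}.

\paragraph{The commutator.}
It remains to compute $C_1(S_I,S_I)=\frac12\sum_{x,y}Z(x,y)^2$, where $Z=WK-KW$ and $W=\sum_{i\in I}f_i^{(1)}$. The matrix $W$ is symmetric and banded, with bounded entries. Thus $Z$ is antisymmetric, $\|Z\|\lesssim1$, and
$$
Z(x,y)=\sum_{|k|<\ell}\bigl[W(x,x+k)K(x+k,y)-K(x,y-k)W(y-k,y)\bigr].
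$$
Call $x$ \emph{inner} if $a+2\ell\le x\le b-2\ell$, and \emph{outer} if $x<a-2\ell$ or $x>b+2\ell$. There are $O(1)$ other points, and their rows and columns contribute $O(1)$. If $x$ and $y$ are both outer, then $Z(x,y)=0$.

Let $w_k(\phi)=\sum_zf^{(1)}(z,z+k)$, computed with the kernel $K^\phi$. These functions are smooth, and $w_k=w_{-k}$. Since $\partial_\phi K^\phi(x,y)=\pi^{-1}\cos\phi(x-y)$, formula \eqref{cof} gives
\begin{equation}\label{beta}
\sum_kw_k(\phi)\cos k\phi=\beta(\phi).
\end{equation}
For inner $x$, Proposition \ref{close} gives $W(x,x+k)=w_k(\phi_x)+O(\Delta_x^{-1})$.

\paragraph{Both points are inner.}
Up to an error whose squares add up to $O(\sum_{x\in I}\Delta_x^{-2})=O(1)$, the entry $Z(x,y)$ equals
$$
\sum_k\bigl(w_k(\phi_x)-w_k(\phi_y)\bigr)K(x+k,y)+\sum_kw_k(\phi_y)\bigl(K(x+k,y)-K(x,y-k)\bigr).
$$
The second sum is $O(r_xr_y)$, by \eqref{shift} and the bound $J_x\lesssim r_x$ contained in \eqref{debye} below. Concavity of the sine gives $\sin\frac{\phi_x+\phi_y}2\ge\frac{s_x+s_y}2$, and hence
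$$
|\phi_x-\phi_y|\lesssim\min\Bigl(1,\frac{|x-y|}{\theta(s_x+s_y)}\Bigr).
$$
By \eqref{far1}, the first sum is $O(r_xr_y)$ as well. So these pairs contribute $O(1)$.

\paragraph{The logarithmic term.}
Let $x$ be inner and $y>b$ outer, and write $d=y-x$, $s=s_b$, $\Delta=\Delta_b$. Now $Z(x,y)=\sum_kW(x,x+k)K(x+k,y)$. By \eqref{far3}, the pairs with $d>\Delta/4$ contribute $O(1)$. For $d\le\Delta/4$, Proposition \ref{close} gives
$$
K(x+k,y)=-\frac{\sin(\xi_y-\xi_x+k\phi_x)}{\pi d}+O(d^{-2}+\Delta^{-1}).
$$
Use $w_k=w_{-k}$, \eqref{beta} and $\phi_x-\phi_b\lesssim d/\Delta$. We get
$$
Z(x,y)^2=\beta(\phi_b)^2\,\frac{\sin^2(\xi_y-\xi_x)}{\pi^2d^2}+O\Bigl(\frac1{d^3}+\frac1{d\Delta}\Bigr).
$$
The number of pairs at distance $d$ is $\min(d,L)+O(1)$, so the errors add up to $O(1)$. The pairs with $d<1/s$ contribute $O(1)$, because $\sin(\xi_y-\xi_x)\lesssim sd$.

For $d\ge1/s$ write $\sin^2t=\frac12-\frac12\cos2t$. By \eqref{KL} and summation by parts in $y$, the cosine contributes
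$$
O\Bigl(\sum_{x<b}s^{-1}\max(b-x,1/s)^{-2}\Bigr)=O(1).
$$
What is left is
$$
\frac{\beta(\phi_b)^2}{2\pi^2}\sum_{1/s\le d\le\Delta/4}\frac{\min(d,L)}{d^2}+O(1)=\frac{\beta(\phi_b)^2}{2\pi^2}\,l_b+O(1).
$$
The outer points $y<a$ give the corresponding term for $a$ in the same way. The transposed pairs double these contributions and cancel the factor $\frac12$. Together with \eqref{lin}, this proves Proposition \ref{poissmain}. \qed

\section{Depoissonization}\label{s-dep}

We use the contour integral method of \cite{BOO}. For polynomials of bounded degree in the $c_x$, it is enough to have estimates for real $\theta$.

\begin{deplemma}
Let $F$ be a real polynomial of degree at most $D$ in finitely many $c_x$, and let $N\in\mathbb N$. Suppose that, for some real $h_0$ and $\eta$,
$$
|\E_\theta F-h_0|\le\eta\,(1+|\theta-\sqrt n|)^N\qquad\text{for all }\theta\in\mathbb R .
$$
Then $|\E^{(n)}F-h_0|\le C(D,N)\,\eta$.
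\end{deplemma}

\begin{proof}
For complex $\theta$, the series \eqref{bessel} and Parseval's identity give
$$
|K(x,y)|\le\sum_t|J_t|^2=\frac1{2\pi}\int_{-\pi}^\pi|e^{2i\theta\sin p}|^2dp\le e^{4|\Im\theta|}.
$$
So the entire function $h(\theta)=\E_\theta F-h_0$ is bounded by a constant times $e^{4D|\Im\theta|}$. The function $h(\theta)e^{4iD\theta}(\theta-\sqrt n+i)^{-N}$ is therefore bounded in the upper half-plane. On the real line its modulus is at most $2^{N/2}\eta$, and the Phragm\'en--Lindel\"of principle extends this bound to the half-plane. Using complex conjugation for the lower half-plane, we get
$$
|h(\theta)|\le2^{N/2}\eta\,(1+|\theta-\sqrt n|)^Ne^{4D|\theta-\sqrt n|},\qquad\theta\in\mathbb C .
$$
By Cauchy's formula,
$$
\E^{(n)}F-h_0=\frac{n!}{2\pi n^n}\int_{-\pi}^\pi h(\sqrt n\,e^{it/2})\exp(ne^{it}-int)\,dt .
$$
Here $|\theta-\sqrt n|\le\sqrt n|t|/2$, and the weight multiplying $h$ is $O(\sqrt n\,e^{-2nt^2/\pi^2})$. The lemma follows.
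\end{proof}

\begin{proposition}\label{dep}
Let $I\subset\Z$ be any finite set. The functions $\E_\theta S_I$ and $\Var_\theta S_I$ are Lipschitz on $\mathbb R$, with a constant depending only on $f$. Moreover,
$$
\E^{(n)}S_I=\E_{\sqrt n}S_I+O(1),\qquad\Var^{(n)}S_I=\Var_{\sqrt n}S_I+O(1).
$$
\end{proposition}

\begin{proof}
Let $\epsilon_i=\max_{i\le x\le i+\ell}|J_x|$. Since $\sum J_x^2=1$, we have $\sum\epsilon_i^2\lesssim1$. By \eqref{dtheta}, $\partial_\theta K(x,y)\lesssim\epsilon_i\epsilon_j$ for $x\in B_i$, $y\in B_j$. Hence
$$
\partial_\theta\E_\theta f_i\lesssim\epsilon_i^2,\qquad\partial_\theta R(i,j)\lesssim(\epsilon_i^2+\epsilon_j^2)\kappa_{ij}^2 ,
$$
and both bounds have sums $O(1)$.

In $C_1(S_I,S_I)=\tr WKW(1-K)$ every factor has bounded operator norm. The derivatives $\partial_\theta K$ and $\partial_\theta W$ have bounded trace norm: the first by \eqref{dtheta}, the second because its entries have absolute sum $O(\sum\epsilon_i^2)$. This proves the Lipschitz bounds.

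Put $\mu=\E_{\sqrt n}S_I$. Then
$$
\E_\theta(S_I-\mu)^2-\Var_{\sqrt n}S_I\lesssim(1+|\theta-\sqrt n|)^2 .
$$
Apply the lemma to $S_I$ and to $(S_I-\mu)^2$, which have degree at most $2\ell$.
\end{proof}

Propositions \ref{poissmain} and \ref{dep} prove Theorem \ref{main} for large $n$. For bounded $n$ only boundedly many $f_i$ are random, and both sides of \eqref{var} are $O(1)$.

\section{Proofs of the estimates of the Bessel kernel}\label{s-est}

\paragraph{Plan of the proofs}
Write $J_x'$ for the derivative of the Bessel function with respect to its argument, evaluated at $2\theta$. We use the Debye asymptotics in the following uniform form: for $x\in\Lambda_1$,
\begin{equation}\label{debye}
\zeta_x:=\sqrt{\pi\theta}\,\bigl(s_x^{1/2}J_x-is_x^{-1/2}J'_x\bigr)=e^{i\xi_x}+O\Bigl(\frac1{s_x\Delta_x}\Bigr).
\end{equation}
For $|x|\le\theta$ this is the stationary phase formula for $J_x=\frac1{2\pi}\int_{-\pi}^\pi e^{i(2\theta\sin p-xp)}dp$. For $x>\theta$ it is Olver's uniform expansion \cite[10.20.4, 10.20.7]{DLMF}, combined with the asymptotics of the Airy function on the negative axis \cite[9.7.9, 9.7.10]{DLMF}. The case $x<-\theta$ follows from $J_{-x}=(-1)^xJ_x$.

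We also use the recurrences
\begin{equation}\label{rec}
J_{x+1}=\cos\phi_x\,J_x-J_x',\qquad J_{x+1}'=J_x-\cos\phi_{x+1}\,J_{x+1}.
\end{equation}
The first of them turns \eqref{bessel} into
\begin{equation}\label{wron}
K(x,y)=\theta\,\frac{J_x'J_y-J_xJ_y'}{x-y}-\frac{J_xJ_y}2,\qquad x\ne y .
\end{equation}
For close points the recurrences give a smaller error than \eqref{debye} alone. For distant points \eqref{debye} suffices.

\subsection{Proof of Proposition \ref{close}}

Let $d=|x-y|$, $s=s_x$, $\Delta=\Delta_x$. For $t$ between $x$ and $y$ we have $s_t\asymp s$ and $\Delta_t\asymp\Delta$. On this segment $\phi_t$ stays within $O(s)$ of $0$, or within $O(s)$ of $\pi$. Since $\xi_y-\xi_x=\int_y^x\phi_t\,dt$, we get $\sin(\xi_y-\xi_x)\lesssim sd$.

Suppose that $d>0$. By \eqref{rec} and $\cos\phi_{t+1}-\cos\phi_t=1/2\theta$,
$$
J_{t+1}=\cos\phi_t\,J_t-J_t',\qquad J'_{t+1}=s_t^2J_t+\cos\phi_t\,J_t'-\frac{J_{t+1}}{2\theta}.
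$$
As $s_{t+1}/s_t=1+O(1/\Delta)$ and $\zeta_t=O(1)$, this says that $\zeta_{t+1}=e^{-i\phi_t}\zeta_t+O(1/\Delta)$. Also $\xi_{t+1}-\xi_t=-\phi_t+O(1/\Delta)$. Therefore $\zeta_y=e^{i(\xi_y-\xi_x)}\zeta_x+O(d/\Delta)$, and
$$
\pi\theta(J_x'J_y-J_xJ_y')=\Im(\bar\zeta_x\zeta_y)+O(d/\Delta)=|\zeta_x|^2\sin(\xi_y-\xi_x)+O(d/\Delta).
$$
By \eqref{debye}, replacing $|\zeta_x|^2$ by $1$ costs $O(sd/(s\Delta))=O(d/\Delta)$. Finally $J_xJ_y\lesssim r_x^2\lesssim1/\Delta$, and \eqref{wron} gives the claim.

For $x=y$ we may assume $x\ge0$, by \eqref{sym}. Then
$$
K(x,x)=\frac{1-J_0^2}2-\sum_{t=1}^xJ_t^2,\qquad J_t^2=\frac{r_t^2}{2\pi}(1+\cos2\xi_t)+O(\Delta_t^{-2}).
$$
Since $r_t^2=-2\phi_t'$ is increasing on $[0,x]$, the terms $r_t^2/2\pi$ add up to $\frac12-\phi_x/\pi+O(r_x^2)$. By \eqref{KL} and summation by parts, the cosine terms add up to $O(r_x^2/s)=O(1/\Delta)$. The errors and $J_0^2$ also contribute $O(1/\Delta)$. \qed

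\subsection{Proof of Proposition \ref{edge}}

Integrate $e^{\theta(z-1/z)}z^{-x-1}$ over the circle $|z|=e^\tau$, where $\tau=\theta^{-1/3}$. This gives
$$
|J_x|\le\frac{e^{-x\tau}}{2\pi}\int_{-\pi}^\pi e^{2\theta\sinh\tau\cos p}dp\lesssim\frac{e^{2\theta\sinh\tau-x\tau}}{\sqrt{\theta\tau}}\lesssim\tau e^{-(x-2\theta)\tau}.
$$
Hence $K(x,x)=\sum_{t>x}J_t^2\lesssim\tau e^{-2(x-2\theta)\tau}$, and the first sum is $O(1)$. The second follows from \eqref{sym}. \qed

\subsection{Proof of Proposition \ref{far}}

By \eqref{debye}, $J_x\lesssim r_x$ and $J_x'\lesssim s_xr_x$. So \eqref{wron} gives \eqref{far1} for $x\ne y$, and the case $x=y$ follows from $K(x,x)\le1$.

Let $x,y\in\Lambda_1$, let $e$ lie between them, and suppose that $|x-y|\ge\Delta_e/8$. Then $\Delta_x,\Delta_y,\Delta_e\lesssim|x-y|$, so $\theta(s_x+s_y+s_e)^2\lesssim|x-y|$. Now \eqref{far1} gives
$$
K(x,y)\lesssim\frac{r_xr_y}{s_x+s_y+s_e}.
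$$
Dyadic summation in \eqref{sums} shows that $\sum_{z\in\Lambda_1}r_z^2(s+s_z)^{-2}\lesssim1/s$. Taking $e=x$, we obtain \eqref{far2}, because $r_x^2/s_x\asymp1/\Delta_x$.

For \eqref{far3} suppose that $e\ge0$; the other case is the same with $z$ and $z'$ exchanged. Then $s_{z'}\le s_e$, so the pairs inside $\Lambda_1$ contribute
$$
O\Bigl(s_e^{-1}\sum_{z'\in\Lambda_1,\ s_{z'}\le s_e}r_{z'}^2\Bigr)=O(1).
$$
The pairs with a point outside $\Lambda_1$ contribute $O(1)$ by Proposition \ref{edge}, since $\sum_{x\ne y}K(x,y)^2=K(y,y)(1-K(y,y))$. \qed

\section{Classification of local patterns and limit theorems}\label{s-pat}

\subsection{When the linear term vanishes}

\begin{proof}[Proof of Theorem \ref{class}]
We have $\sigma^2(\phi)=\lim_{L\to\infty}L^{-1}\Var^\phi S_{[1,L]}$, so coboundaries do not change $\sigma^2$. They do not change $\beta(\phi)$ either. For $\alpha+\beta c_0$ we have $\beta(\phi)=\beta$, and $\sigma^2=0$ by \eqref{sigma}. In the bulk $l_a$ and $l_b$ equal $\log L+O(1)$. So the first claim follows from Theorem \ref{main}.

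Suppose that $f$ is not conserving, and fix $\phi\in(0,\pi)$. After adding a coboundary and a constant we may assume that $f=\sum_{\min X=0}A_Xc_X$. Let $k\ge2$ be its degree. For each $m$, the sum $\sum_jC_m(f_0,f_j)$ is the limit of $L^{-1}C_m(S_{[1,L]},S_{[1,L]})\ge0$. Hence
$$
\sigma^2(\phi)\ge\sum_jC_k(f_0,f_j),
$$
where, since $f^{(k)}$ is diagonal,
$$
C_k(f_0,f_j)=\sum_{|X|=|Y|=k}A_XA_Y\det K^\phi_{X,Y+j}\,\det(1-K^\phi)_{Y+j,X}.
$$

The kernels $K^\phi$ and $1-K^\phi$ are the integrals of $e^{ip(x-y)}dp/2\pi$ over the arcs $(-\phi,\phi)$ and $(\phi,2\pi-\phi)$. For $X=\{x_1<\dots<x_k\}$ put $e_X(p)=\det[e^{ip_\mu x_\nu}]$, and let
$$
\Psi(p,q)=\sum_{|X|=k,\ \min X=0}A_X\,e_X(p)\overline{e_X(q)},\qquad
\Omega=(-\phi,\phi)^k\times(\phi,2\pi-\phi)^k .
$$
Andr\'eief's identity gives
$$
C_k(f_0,f_j)=\frac1{(k!)^2(2\pi)^{2k}}\int_\Omega|\Psi(p,q)|^2e^{ij(\sum q_\mu-\sum p_\mu)}\,dp\,dq .
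$$
So these numbers are the Fourier coefficients of a function on the circle. Up to a positive factor, its value at $t$ is the integral of $|\Psi|^2\mathbf 1_\Omega$ over the set $\sum q_\mu-\sum p_\mu\equiv t\pmod{2\pi}$. This function is continuous, being a finite sum of convolutions of bounded functions, and its coefficients are summable. Thus $\sum_jC_k(f_0,f_j)$ is a positive multiple of the integral of $|\Psi|^2\mathbf 1_\Omega$ over the connected torus
$$
\mathbb T=\Bigl\{(p,q):\sum q_\mu\equiv\sum p_\mu\pmod{2\pi}\Bigr\}.
$$

On $\Omega$ the difference $\sum q_\mu-\sum p_\mu$ fills the open interval $(0,2\pi k)$. Since $k\ge2$, this interval contains $2\pi$. Hence $\Omega\cap\mathbb T$ is a nonempty open subset of $\mathbb T$.

Two characters $e^{i(p\cdot x-q\cdot y)}$ agree on $\mathbb T$ only if their $2k$ exponents differ by a common translation. Because $\min X=0$, the characters occurring in $\Psi$ remain distinct on $\mathbb T$. So $\Psi$ is a nonzero trigonometric polynomial on $\mathbb T$, and it is nonzero almost everywhere there. We conclude that $\sigma^2(\phi)>0$.

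By continuity, $\sigma^2$ is bounded below on compact subsets of $(0,\pi)$. The second claim now follows from Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ca}]
This reduces to the description of number-conserving rules in \cite{HT,BF}, and we recall the argument. If \eqref{cons} holds, the average of $f_i$ on a periodic sequence of density $\rho$ is $\alpha+\beta\rho$. The constant sequences show that $\alpha$ and $\alpha+\beta$ lie in $\{0,1\}$. If $\beta=0$, then $f$ is constant, which is excluded. So $(\alpha,\beta)$ is $(0,1)$ or $(1,-1)$, and $f$ or $1-f$ is number-conserving.

Conversely, let $f$ be number-conserving. Repeating a finite set $Y$ with a long period gives $\sum_{\varnothing\ne X\subset Y}A_X=|Y|$. By M\"obius inversion, $f$ has the form \eqref{cons} with $\beta=1$. Now apply Theorem \ref{class}.
\end{proof}

\subsection{The central limit theorem}

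We prove the first part of Theorem \ref{clt} by the method of cumulants, as in \cite{CL}. Suppose first that $I=I_n$ lies in $[-(2-\varepsilon)\sqrt n,(2-\varepsilon)\sqrt n]$, and let $L=|I|$. Constants may now depend on $\varepsilon$ and on the order $p$ of the moment.

Group the permutations in \eqref{overlap} according to the partition of $\{1,\dots,p\}$ into the classes that they connect. This shows that the joint cumulant of $c_{X_1},\dots,c_{X_p}$ is the sum over the permutations that connect all $p$ sets. Hence the joint cumulant of $f_{i_1},\dots,f_{i_p}$ is at most a constant times the sum, over trees on $\{1,\dots,p\}$, of the product of $\kappa_{i_\mu i_\nu}$ along the edges.

If $|\theta-\sqrt n|\le\varepsilon\sqrt n/4$, then \eqref{far1} gives $\kappa_{ij}\lesssim1/(1+|i-j|)$ on $I$. So the $p$-th cumulant of $S_I$ is $O(L\log^{p-1}L)$.

Let $Y=(S_I-\E_{\sqrt n}S_I)/(\Var_{\sqrt n}S_I)^{1/2}$. The variance here is of order $L$, by Theorem \ref{class} and Proposition \ref{dep}. In the above range of $\theta$, the cumulants of $Y$ of order at least three are $O(L^{-1/3})$. By Proposition \ref{dep}, the first two differ from $0$ and $1$ by $O(|\theta-\sqrt n|L^{-1/2})$. Writing $m_p$ for the moments of $\mathcal N(0,1)$, we get
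$$
\E_\theta Y^p-m_p\lesssim L^{-1/3}(1+|\theta-\sqrt n|)^p .
$$
For the other real $\theta$ we have $|\theta-\sqrt n|\gtrsim L$, and the same bound follows from $Y\lesssim\sqrt L$. The Depoissonization Lemma gives $\E^{(n)}Y^p\to m_p$ for every $p$. This proves the claim when $-2<u\le u'<2$.

In the remaining cases $u<u'$ and $V_n\asymp\sqrt n$. By Theorem \ref{main}, the two parts of $I_n$ outside $[-(2-\varepsilon)\sqrt n,(2-\varepsilon)\sqrt n]$ contribute a sum with variance $O(\varepsilon\sqrt n+\log n)$, with a constant independent of $\varepsilon$. Let $n\to\infty$ and then $\varepsilon\to0$. \qed

\subsection{The local limit theorem}

Let $f$ be integer-valued with $\gcd\{A_X:|X|\ge2\}=1$. We will show that
\begin{equation}\label{char}
\bigl|\E^{(n)}e^{itS_{I_n}}\bigr|\le e^{-ct^2V_n}+C/V_n,\qquad|t|\le\pi .
\end{equation}
The second part of Theorem \ref{clt} then follows from the first by Fourier inversion. After rescaling $t$ by $\sqrt{V_n}$, the first term allows dominated convergence and the second contributes $O(V_n^{-1/2})$. To prove \eqref{char} we extract independent Bernoulli summands from $S_{I_n}$, in the spirit of \cite{DM}.

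\paragraph{A move that preserves the number of cells.}
For finite $Y$ let $H(Y)=\sum_{X\subset Y,\,|X|\ge2}A_X$. This function is translation invariant, vanishes on single points, and is additive over sets at distance at least $\ell$. By M\"obius inversion, $1$ is an integer combination of values of $H$. Placing translates far apart, we find finite sets $U,U'$ with $H(U)-H(U')=1$. Adding isolated points, we arrange first that $|U|=|U'|$, and then, with one more point in each set, that $\sum_{x\in U}x=\sum_{x\in U'}x$.

Let $w,w'$ be the indicator words of $U,U'$ on a common interval, with at least $\ell$ zeros at each end. Replacing $w'$ by $w$ in a block inside $I_n$ turns a diagram with $n$ cells into another such diagram, and it increases $S_{I_n}$ by exactly $1$.

\paragraph{Active blocks.}
For some $\varepsilon>0$, the interval $I_n$ contains a subinterval of $[-(2-\varepsilon)\sqrt n,(2-\varepsilon)\sqrt n]$ of length $\asymp V_n$. In it place $\asymp V_n$ blocks of the length of $w$, with period $T$, a large constant chosen below. Call a block \emph{active} if it shows $w$ or $w'$, and let $N$ be the number of active blocks.

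For $0<\phi<\pi$, every finite principal submatrix of $K^\phi$ has spectrum in $(0,1)$, because a nonzero trigonometric polynomial cannot vanish on an arc. So every word has positive probability in the sine process. Propositions \ref{close} and \ref{dep}, applied to the indicator of $\{w,w'\}$, give $\E^{(n)}N\gtrsim V_n$. By \eqref{kappa} and Proposition \ref{dep}, $\Var^{(n)}N\lesssim V_n$. Hence $N\ge cV_n$ outside an event of probability $O(1/V_n)$.

\paragraph{The conditional law.}
Condition on the set of active blocks and on the sequence outside them. Put $\omega_j=1$ if the $j$-th active block shows $w$, and $\omega_j=0$ otherwise. Then $S_{I_n}=\mathrm{const}+\sum\omega_j$. The Frobenius formula reads
$$
\dim\lambda=n!\,\frac{\prod_{i<j}(z_i-z_j)}{\prod_iz_i!},\qquad z_i=\lambda_i-i+3n,\quad1\le i\le3n .
$$
It shows that the conditional law of $\omega\in\{0,1\}^N$ is proportional to
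$$
\exp\Bigl(\sum_jh_j\omega_j+\sum_{j<k}\gamma_{jk}\omega_j\omega_k\Bigr).
$$

Let $\nu_j$ be $\mathbf 1_U-\mathbf 1_{U'}$ translated to the $j$-th active block. It has zero sum and zero first moment. So if $y$ is at distance $d$ from that block, then
$$
\sum_{x\ne y}\nu_j(x)\log|x-y|\lesssim(1+d)^{-2}.
$$
Also $\sum_x\nu_j(x)\log(x+3n)!=O(1)$, because $\log z!$ has bounded second differences. It follows that $h_j=O(1)$ and $\sum_k|\gamma_{jk}|=O(T^{-2})$, uniformly in the conditioning. Choose $T$ so that the last sum is at most $1/8$.

\paragraph{Decoupling.}
We use the Edwards--Sokal construction \cite{ES}. Write
$$
e^{\gamma_{jk}\omega_j\omega_k}=e^{-|\gamma_{jk}|}\bigl(1+\pi_{jk}(\omega_j,\omega_k)\bigr),\qquad0\le\pi_{jk}\le e^{2|\gamma_{jk}|}-1 .
$$
Give a pair consisting of $\omega$ and a graph $G$ on the active blocks the weight $\prod_je^{h_j\omega_j}\prod_{jk\in G}\pi_{jk}$. The marginal of $\omega$ is the law above.

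Given $\omega$, the edges are independent, with probabilities at most $2|\gamma_{jk}|$. Their number has mean and variance at most $N/8$. So, with probability at least $1-8/N$, there are at most $N/4$ edges and at least $N/2$ isolated vertices.

Given $G$, the variables $\omega_j$ at isolated vertices are independent of each other and of the rest. Each equals $1$ with probability $e^{h_j}/(1+e^{h_j})$, which is bounded away from $0$ and $1$. So the conditional characteristic function of $\sum\omega_j$ is at most $e^{-ct^2N}+8/N$ in absolute value. This proves \eqref{char} and completes the proof of Theorem \ref{clt}. \qed

\subsection{The whole diagram and its corners}

We prove Corollary \ref{whole}. If $f$ is conserving and vanishes on the constant sequences, then $\alpha=\beta=0$ in \eqref{cons}, and $S$ telescopes to a constant. Otherwise apply Theorem \ref{main} to $I=[-2n-\ell,2n+\ell]$, for which $S=S_I$ and $l_a=l_b=0$. The function $x\mapsto\sigma^2(\phi_x)$ has total variation $O(1)$, by \eqref{sigma}. So $\sum_i\sigma^2(\phi_i)=v\sqrt n+O(1)$, and $v>0$ by Theorem \ref{class}.

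For corners, $f=c_1-c_0c_1$ and $A_{\{0,1\}}=-1$, so both parts of Theorem \ref{clt} apply. Put $k_j=K^\phi(0,j)$ and $g_j=k_j^2-k_{j-1}k_{j+1}$. Then
$$
R^\phi(j)=\det K^\phi_{B_0B_j}\,\det(1-K^\phi)_{B_jB_0}.
$$
The first determinant is $g_j$. The second is $g_0+1-2k_0$ for $j=0$, is $g_1+k_2$ for $|j|=1$, and is $g_j$ otherwise. Therefore
$$
\sigma^2(\phi)=\sum_jg_j^2+(1-2k_0)g_0+2k_2g_1 .
$$
Since $(1-K^\phi)(x,y)=(-1)^{x-y}K^{\pi-\phi}(x,y)$, we have $\sigma^2(\pi-\phi)=\sigma^2(\phi)$.

Let $\phi\le\pi/2$. Multiplying the Fourier integrals for the $k_j$ gives
$$
g_j=\frac1{4\pi^2}\int_{-2\phi}^{2\phi}(\tau-\sin\tau)e^{ijt}dt,\qquad\tau=2\phi-|t| .
$$
By Parseval's identity, $\sum g_j^2=\frac1{4\pi^3}\int_0^{2\phi}(\tau-\sin\tau)^2d\tau$. Collecting terms,
$$
\sigma^2(\phi)=\frac{\phi^2-\sin^2\phi}{\pi^2}-\frac1{\pi^3}\Bigl(\frac{4\phi^3}3-\phi-\frac{\phi\cos4\phi}4+\frac{5\sin4\phi}{16}\Bigr).
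$$
At $\phi=\pi/2$ this is $\frac1{12}-\frac3{8\pi^2}$, the constant found in \cite{T}.

The integrals of $\phi^2-\sin^2\phi$ and of the bracket against $\sin\phi$ over $[0,\pi/2]$ are $\pi-\frac83$ and $\pi^2-\frac{2048}{225}$. Hence
$$
v=\frac4{\pi^2}\Bigl(\pi-\frac83\Bigr)-\frac4{\pi^3}\Bigl(\pi^2-\frac{2048}{225}\Bigr)=\frac{8192}{225\pi^3}-\frac{32}{3\pi^2}.
$$
This completes the proof of Corollary \ref{whole}. \qed

\end{document}
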